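\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Learning Small Neural Networks Has\\ Quasi-Polynomial Smoothed Complexity}
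\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study PAC learning of a neural network of constant size when the input distribution is arbitrary up to a tiny random perturbation. We give an algorithm that learns any such network of ReLU and threshold units to error $\eps$ in time $d^{O(\log(d/\sigma\eps))}$, where $d$ is the dimension and $\sigma$ is the magnitude of the perturbation. There is no assumption on the depth, the weights, the biases, or the Lipschitz constant, and it suffices to observe the sign of the output. More generally, we learn every Boolean function of polylogarithmically many low-degree polynomial threshold functions in quasi-polynomial time.

Earlier smoothed analyses took time at least exponential in $1/\sigma$ and $1/\eps$. For $\sigma=1/\poly(d)$, the best bound we know of was the worst-case bound of roughly $2^{\sqrt d}$, even for an intersection of two halfspaces.

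The same algorithm runs in quasi-polynomial time for arbitrary distributions on the hypercube after random bit flips, and for Lipschitz ReLU networks under unperturbed distributions when only the output bias is perturbed. If both the inputs and the output bias are perturbed, it also learns constant-size networks with polynomially bounded weights that use smooth activations, softmax attention, and layer normalization.

Our main tool is a reweighting lemma: some monomial in the hidden pre-activations concentrates the distribution on a set where each of them has nearly constant magnitude. The algorithm never finds this monomial. It only boosts polynomial regression with outlier removal.
\end{abstract}

\section{Introduction}

This paper concerns the following two concept classes. Throughout, $d\ge2$ and $\sgn(0)=1$.

\begin{definition}[Networks and Functions of Thresholds]\label{def:nets}
A \emph{network of size $S$} over $\R^d$ is a sequence of $S$ hidden units. Each unit applies either the ReLU $z\mapsto\max(z,0)$ or the threshold $z\mapsto\sgn(z)$ to an affine function of the input and the earlier units. The output $F(x)$ is an affine function of the input and all the units. If every unit is a ReLU, we call $F$ a \emph{ReLU network}.

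Let $\calC_{k,t}$ be the class of functions
\[
f(x)=g\bigl(\sgn p_1(x),\ldots,\sgn p_k(x)\bigr),
\]
where $p_1,\ldots,p_k$ are real polynomials of degree at most $t$ and $g:\{\pm1\}^k\to\{\pm1\}$ is arbitrary.
\end{definition}

No bound is placed on any coefficient. If $F$ has size $S$ and $\theta\in\R$, the classifier $\sgn(F-\theta)$ lies in $\calC_{2^{S+1},1}$ (Lemma~\ref{lem:netsigns}).

\paragraph{Learning Without a Model of the Inputs}
Chen, Klivans, and Meka \cite{CKM21} showed that ReLU networks of constant size can be learned to constant error in time polynomial in $d$. Their theorem requires Gaussian inputs, real-valued labels, zero biases, and bounds on the weights and the Lipschitz constant. The question behind it is whether small networks are learnable without such assumptions.

In the worst case, little is known even for an intersection of two halfspaces. Training this network is NP-hard \cite{BR92}, and the first improper learner with running time $2^{o(d)}$ appeared only recently \cite{APS26}. It takes time $2^{\widetilde O(\sqrt d)}$. We ask how much of this difficulty survives a slight perturbation, in the sense of Spielman and Teng \cite{ST04}.

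\begin{definition}[Smoothed Distributions]\label{def:smooth}
For $\sigma\in(0,1]$, a distribution is \emph{$\sigma$-smoothed} if it is the law of $x_0+\sigma z$, where $x_0$ has an arbitrary distribution on $[-1,1]^d$ and $z\sim\calN(0,\Id)$ is independent of $x_0$.
\end{definition}

The learner sees the perturbed point $x$ and its label $f(x)$, and knows nothing about the law of $x_0$. Our main result is that the exponent of the running time need only be logarithmic in $1/\sigma$ and $1/\eps$. In the statements below, $\eps,\delta\in(0,1/2)$, the \emph{error} of a hypothesis $h$ is $\Pr[h(x)\neq f(x)]$, and the algorithm succeeds with probability $1-\delta$. Running times count arithmetic operations, also bound the number of examples, and omit a factor $\poly(\log(1/\delta))$.

\begin{theorem}[Main]\label{thm:main}
There is an algorithm that learns every $f\in\calC_{k,t}$ to error $\eps$, under every $\sigma$-smoothed distribution, in time
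\[
d^{\,O\left(k^4t^2\log(dkt/\sigma\eps)\right)}.
\]
\end{theorem}

This is quasi-polynomial whenever $k$, $t$, $\log(1/\sigma)$ and $\log(1/\eps)$ are at most $\polylog(d)$. For constantly many halfspaces and $\eps=1/\poly(d)$, it improves on the worst-case bound even when $\sigma=2^{-d^{0.49}}$.

\begin{corollary}\label{cor:nets}
Let $F$ be a network of size $S$, and let $x$ be $\sigma$-smoothed. In time $d^{\,2^{O(S)}\log(d/\sigma\eps)}$ one can
\begin{enumerate}
\item learn $\sgn F$ to error $\eps$ from examples $(x,\sgn F(x))$;
\item given $B>0$ and examples $(x,F(x))$, find $h$ with $\E[(h-F_B)^2]\le\eps B^2$, where $F_B$ is $F$ clipped to $[-B,B]$.
\end{enumerate}
\end{corollary}

The method is not tied to Gaussian noise. Call a distribution on $\{\pm1\}^d$ \emph{$\rho$-unpredictable} if each coordinate takes each of its values with probability at least $\rho$, conditioned on any setting of all the other coordinates. Any distribution becomes $\rho$-unpredictable when its bits are flipped independently with probability $\rho\le1/2$. Ising models of bounded width are $\Omega(1)$-unpredictable at every constant temperature.

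\begin{theorem}[Boolean Inputs]\label{thm:cube}
Every function of $k$ halfspaces, with arbitrary weights, can be learned to error $\eps$ under every $\rho$-unpredictable distribution in time $d^{\,O(k^4\rho^{-1}\log(k/\eps)\log d)}$.
\end{theorem}

For Lipschitz ReLU networks, it is enough to perturb a single number.

\begin{theorem}[Worst-Case Inputs]\label{thm:bias}
Fix any distribution on $[-1,1]^d$ and any $\Lambda$-Lipschitz ReLU network $F$ of size $S$, where $\Lambda\ge1$. Let $\theta$ be uniform in an interval of length $\sigma\le1$. With probability $1-\delta$ over $\theta$ and the examples, $\sgn(F-\theta)$ can be learned to error $\eps$ in time $d^{\,2^{O(S)}\log(d\Lambda/\sigma\eps\delta)}$.
\end{theorem}

Finally, we treat networks whose decision boundary is not algebraic. The \emph{tame networks} of Definition~\ref{def:tame} may use multiplication and activations such as tanh, sigmoid, softplus and GELU. They include transformers with boundedly many tokens, layers, heads and feed-forward units, in any embedding dimension (Example~\ref{ex:transformer}).

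\begin{theorem}[Smooth Activations and Attention]\label{thm:tame}
Fix $S$, $t$, and a finite set of tame activations. There is a constant $C$ for which the following holds. Let $F$ be a tame network of size $S$ with features of degree $t$ and weights at most $\Lambda\ge1$. Let $x$ be $\sigma$-smoothed, and let $\theta$ be uniform in an interval of length $\sigma$. With probability $1-\delta$ over $\theta$ and the examples, $\sgn(F-\theta)$ can be learned to error $\eps$ in time $\exp\bigl(C\log^C(d\Lambda/\sigma\eps\delta)\bigr)$.
\end{theorem}

We do not settle the worst-case problem, and our bounds are quasi-polynomial rather than polynomial. Both improvements remain open. The hypotheses we output are improper, and we assume noiseless labels.

\subsection{Prior Work on Learning Small Networks}

\paragraph{Structured Distributions}
Under Gaussian inputs, the algorithm of \cite{CKM21} takes time $\widetilde O(d^2)$ multiplied by a factor exponential in the size, the Lipschitz constant and $1/\eps$. It was extended to homogeneous Lipschitz multi-index models in \cite{DIKR25}. Networks with biases are treated in \cite{DLB25}, with constants that depend on the target. Diakonikolas, Kane and Ma \cite{DKM26} learn functions of constantly many halfspaces under log-concave distributions in time $\poly(d)\,2^{\polylog(1/\eps)}$, and \cite{DKMRT26} studies intersections of degree-two threshold functions. These algorithms have a better dependence on $d$ than ours, but rely on the form of the input distribution. On the uniform hypercube, time $\poly(d/\eps)$ is achievable with membership queries \cite{GKM12}. With random examples and $\eps=1/d$, no $2^{o(d)}$ bound for two halfspaces predates \cite{APS26}.

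\paragraph{Arbitrary Distributions}
Alman, Patel and Servedio \cite{APS26} learn functions of $k$ halfspaces in time $2^{\sqrt d(\log d)^{O(k)}}$. For an intersection of two, this was sharpened to $2^{O(\sqrt d)}$ in \cite{Two26}. Quasi-polynomial algorithms are known when \emph{every} example has an inverse-polynomial margin \cite{KOS04,KS08}. Section~\ref{sec:overview} explains why they do not apply to smoothed distributions. Patel and Vempala \cite{PV26} handle polyhedra with many facets and a margin, in time exponential in roughly $\sqrt d$.

\paragraph{Smoothed Analysis}
Smoothed analysis was applied to the perceptron in \cite{BD02} and to decision trees and DNF in \cite{KST09}. The closest results to ours are those of Klivans and Meka \cite{KM13} and Chandrasekaran et al.\ \cite{CKKMS24} for functions of halfspaces, and of Kou and Meka \cite{KM25} for a halfspace on the hypercube. They allow adversarial labels, which we do not. They rest on approximating the target by a polynomial, and the resulting time bounds are at least exponential in powers of $1/\sigma$ and $1/\eps$. In the noiseless case we improve both dependences exponentially.

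\subsection{Other Related Work}

\paragraph{Hardness}
Under cryptographic assumptions, intersections of a slowly growing number of halfspaces cannot be learned in polynomial time \cite{DV21,Tie24}. Networks of polynomial size remain hard after smoothing \cite{DSV23}. Some restriction on the size is therefore to be expected.

\paragraph{Techniques}
Reweighting by a power of a scalar quantity in order to concentrate it was used by Barak, Kothari and Steurer \cite{BKS17} to round semidefinite programs. Our Lemma~\ref{lem:reweight} is a multivariate statement of this kind. The outlier removal step follows \cite{BFKV98,DV04}, and the booster is a standard smooth booster \cite{DW00,Ser03}. Lemma~\ref{lem:cube} combines the dissociated-set argument of inverse Littlewood--Offord theory \cite{TV09} with weight reduction in the spirit of \cite{FT87}. Lemma~\ref{lem:aux} builds an auxiliary polynomial by counting, as in transcendence theory (compare \cite{BP89}). Metric entropy has been used in a similar way to prove that sets are pluripolar \cite{Ero11}.

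\section{Proof Overview}\label{sec:overview}

Consider a label $y=g(\sgn u_1,\ldots,\sgn u_k)$, where the $u_i=p_i(x)\in[-1,1]$ are unknown. All we use about smoothing is that it creates a \emph{soft margin}: outside an event of probability $\eps$, every $|u_i|$ is at least some inverse-polynomial $\gamma$.

\paragraph{Why Margin Algorithms Do Not Apply}
If every example has margin $\gamma$, rational approximation expresses $y$ as the sign of a polynomial of degree $O_k(\log(1/\gamma))$, and linear programming finds such a polynomial \cite{KOS04}. This tolerates no exceptions. Among $m$ smoothed examples, however, some will typically have margin $1/m$ or less. The degree must then be of order $\log m$, which calls for $d^{\Omega(\log m)}$ examples. No choice of $m$ works. Approximating $y$ by a polynomial in $L_1$ does tolerate exceptions, but needs degree polynomial in $1/\gamma$.

\paragraph{Reweighting by a Monomial}
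We settle for a polynomial that \emph{correlates} with $y$. Suppose first that each $|u_i|$ were equal to a constant $s_i$. Then $y$ would equal the multilinear extension of $g$ evaluated at $(u_1/s_1,\ldots,u_k/s_k)$. We create this situation approximately by multiplying the distribution by a monomial $\prod_iu_i^{a_i}$ with even exponents.

The function $a\mapsto\ln\E\prod_i|u_i|^{a_i}$ is convex, and its Hessian is the covariance of the $\ln|u_i|$ under the reweighted distribution. The soft margin bounds its slopes by $O_k(\log(1/\gamma))$. It must therefore be nearly flat at some $a$ whose entries are $O_k(\log(1/\gamma))$. At that $a$, all the magnitudes $|u_i|$ are concentrated simultaneously. Examples with a very small margin do no harm, because the monomial is negligible on them.

\paragraph{Finding a Correlated Polynomial}
The resulting polynomial $Q$ satisfies $\E[yQ]\ge\frac12\E|Q|$, but it may live on a very rare event. We therefore first discard examples of high leverage in the space of low-degree polynomials. This removes little mass, so the soft margin survives, and afterwards ridge regression finds a weak hypothesis. The soft margin also survives smooth boosting, which turns weak hypotheses into an accurate one.

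\paragraph{Smooth Activations}
A tame network is within any $\eta$ of a piecewise polynomial of degree $\polylog(1/\eta)$. But the two may disagree in sign near the decision boundary, and the reweighting could concentrate exactly there. Decreasing $\eta$ raises the degree and brings back the circularity above. We avoid this with one more factor in the monomial: a polynomial that is far smaller near the boundary than at a typical input. It exists because the metric entropy of the analytic functions on a region must be shared among the level sets of $F$. Most level sets carry too little entropy to distinguish all polynomials of a suitable degree.

\section{Technical Preliminaries}

\subsection{Notation and a Normalization}

For a polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and $|p|\le\|p\|_1$ on $[-1,1]^d$. To \emph{normalize} $p$ is to divide it by $\|p\|_1$, or to replace it by the constant $1$ if $p\equiv0$. This does not change $\sgn p$.

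A $\sigma$-smoothed point lies in $[-R,R]^d$ with probability at least $1-\eps$, where $R=1+\sqrt{2\ln(2d/\eps)}$. The learner discards all other examples and divides the inputs by $R$. This adds at most $\eps$ to the error and replaces $\sigma$ by $\sigma/R$, which does not affect our bounds. So we may assume that the distribution is \emph{truncated $\sigma$-smoothed}: a $\sigma$-smoothed distribution conditioned on the event $x\in[-1,1]^d$, where this event has probability at least $1/2$.

\subsection{Anti-Concentration, Generalization, and Lattice Polynomials}

\begin{fact}[\cite{CW01}]\label{fact:cw}
If $q\not\equiv0$ has degree at most $t$ and $z\sim\calN(0,\Id)$, then $\Pr\bigl[|q(z)|\le\eta\,\E[q(z)^2]^{1/2}\bigr]\le O(t\eta^{1/t})$ for all $\eta>0$.
\end{fact}

The following consequence is proved in Appendix~\ref{app:anti}.

\begin{lemma}\label{lem:anti}
There is an absolute constant $C$ such that if $x$ is truncated $\sigma$-smoothed, $\deg p\le t$, and $\|p\|_1=1$, then $\Pr\bigl[|p(x)|<(\sigma\eps/Ctd)^t\bigr]\le\eps$.
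\end{lemma}

\begin{fact}[\cite{GJ95}]\label{fact:vc}
A class of classifiers with $P$ real parameters, evaluated by a fixed program with at most $s$ arithmetic operations and comparisons, has VC dimension $O(Ps)$. Hence, with $O((Ps+\log(1/\delta))/\eps^2)$ examples, all empirical errors in the class are within $\eps$ of the true errors with probability $1-\delta$.
\end{fact}

For Theorem~\ref{thm:bias} we need the lattice representation that is also used in \cite{CKM21}.

\begin{fact}[\cite{Ovc02}]\label{fact:lattice}
Let $F:\R^d\to\R$ be continuous and piecewise affine, and let $\ell_1,\ldots,\ell_k$ be the affine functions that agree with $F$ on some nonempty open set. Then $F=\max_j\min_{i\in I_j}\ell_i$ for some sets $I_j\subseteq[k]$.
\end{fact}

\section{Soft Margins}\label{sec:soft}

In this section we show that all four of our settings have the following structure.

\begin{definition}[Soft Margin]\label{def:soft}
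Let $\Gamma\ge1$. A distribution $\calD$ on $[-1,1]^d\times\{\pm1\}$ has a \emph{$(k,t,\Gamma,\eps)$-soft margin} if there are a function $g:\{\pm1\}^k\to\{\pm1\}$ and polynomials $p_1,\ldots,p_k$, with $\deg p_i\le t$ and $\|p_i\|_1\le1$, such that $\Pi(x)\triangleq\prod_i|p_i(x)|$ satisfies:
\begin{enumerate}
\item[(a)] $\Pr[\Pi(x)<e^{-\Gamma}]\le\eps$;
\item[(b)] almost surely, if $\Pi(x)\ge e^{-4\Gamma}$ then $y=g(\sgn p_1(x),\ldots,\sgn p_k(x))$.
\end{enumerate}
\end{definition}

The labels may be arbitrary where $\Pi<e^{-4\Gamma}$. We use this freedom only in Section~\ref{sec:tame}.

\subsection{Gaussian Noise and Random Biases}

\begin{lemma}\label{lem:gauss}
If $x$ is truncated $\sigma$-smoothed and $f\in\calC_{k,t}$, then $(x,f(x))$ has a $(k,t,\Gamma,\eps)$-soft margin with $\Gamma=O(kt\log(dkt/\sigma\eps))$.
\end{lemma}

\begin{proof}
Normalize each $p_i$ and apply Lemma~\ref{lem:anti} with $\eps/k$ in place of $\eps$.
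\end{proof}

\begin{lemma}\label{lem:bias}
In the setting of Theorem~\ref{thm:bias}, with probability $1-\delta$ over $\theta$, the pair $(x,\sgn(F(x)-\theta))$ has a $(k,1,\Gamma,\eps)$-soft margin with $k\le2^S$ and $\Gamma=2^{O(S)}\log(d\Lambda/\sigma\eps\delta)$.
\end{lemma}

\begin{proof}
In Fact~\ref{fact:lattice} we have $k\le2^S$, and each $\ell_i$ has gradient of norm at most $\Lambda$. The label is a function of the signs of $a_i\triangleq\ell_i-\theta$. Let $\gamma=\sigma\eps\delta/2k$. For each fixed $x$, the probability over $\theta$ that $\min_i|a_i(x)|<\gamma$ is at most $\eps\delta$. By Markov's inequality, with probability $1-\delta$ over $\theta$, this event has probability at most $\eps$ over $x$. For $x\in[-1,1]^d$ we have $\|a_i\|_1\le|a_i(x)|+2\Lambda\sqrt d$. So outside the event, $|a_i(x)|/\|a_i\|_1\ge\gamma/(\gamma+2\Lambda\sqrt d)$ for every $i$.
\end{proof}

\subsection{Bit Flips}

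On the hypercube, an affine function can be exponentially small with constant probability, so we must change the representation of the halfspace.

\begin{lemma}\label{lem:cube}
Let $x$ be $\rho$-unpredictable and let $\ell$ be affine. There is an affine $p$ with $\|p\|_1=1$ such that $\sgn p=\sgn\ell$ on all of $\{\pm1\}^d$ and
\[
\Pr\Bigl[|p(x)|<d^{-O(\rho^{-1}\log(1/\eps))}\Bigr]\le\eps .
\]
Consequently, for $f\in\calC_{k,1}$, the pair $(x,f(x))$ has a $(k,1,\Gamma,\eps)$-soft margin with $\Gamma=O(k\rho^{-1}\log(k/\eps)\log d)$.
\end{lemma}

\begin{proof}
Write $\ell(x)=w_0+\langle w,x\rangle$. After increasing $w_0$ slightly, $\ell$ has no zero on the hypercube. Rescale it so that
\[
\Pr[|\ell(x)|<1]\le\eps<\Pr[|\ell(x)|\le1].
\]
Call $I\subseteq[d]$ \emph{dissociated} if $|\sum_{i\in I}c_iw_i|>1$ for every nonzero $c\in\{-1,0,1\}^I$. Take a maximal dissociated set $I$, and let $r=|I|$. Once the coordinates outside $I$ are fixed, distinct settings of $x_I$ give values of $\ell$ more than $2$ apart. So at most one setting has $|\ell|\le1$. By the chain rule its conditional probability is at most $(1-\rho)^r$, and hence $r\le\rho^{-1}\ln(1/\eps)$.

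By maximality, every $w_j$ with $j\in[d]$ equals a $\{-1,0,1\}$-combination of $(w_i)_{i\in I}$ plus an error $e_j\in[-1,1]$. Therefore
\[
\ell(x)=\langle v,L(x)\rangle+\langle e,x\rangle,\qquad v\triangleq(w_0,w_I)\in\R^{r+1},
\]
where the first coordinate of $L(x)$ is $1$ and the others are linear forms with coefficients in $\{-1,0,1\}$. Consider the polyhedron of all $v'\in\R^{r+1}$ such that, for every $x\in\{\pm1\}^d$,
\[
\begin{cases}
\langle v',L(x)\rangle=\langle v,L(x)\rangle&\text{if }|\langle v,L(x)\rangle|\le d+1,\\
\sgn(\langle v,L(x)\rangle)\cdot\langle v',L(x)\rangle\ge d+1&\text{otherwise.}
\end{cases}
\]
It contains $v$. Its constraint matrix has integer entries of magnitude at most $d$, and the right-hand sides have magnitude at most $d+1$. A minimal face is the solution set of at most $r+1$ independent constraints taken as equations. By Cramer's rule, it contains a point $v'$ with $\|v'\|_\infty\le(r+1)!\,(d+1)^{r+1}$.

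Let $\ell'(x)=\langle v',L(x)\rangle+\langle e,x\rangle$. Since $|\langle e,x\rangle|\le d$, at each point of the hypercube either $\ell'=\ell$, or $\ell'$ and $\ell$ have the same sign and $|\ell'|\ge1$. Thus $\Pr[|\ell'|<1]\le\eps$. As $r\le d$, we have $\|\ell'\|_1\le d^{O(r+1)}$. Take $p=\ell'/\|\ell'\|_1$. The last claim follows by applying this to each halfspace with $\eps/k$ in place of $\eps$.
\end{proof}

\subsection{Auxiliary Polynomials for Tame Networks}\label{sec:tame}

This subsection is needed only for Theorem~\ref{thm:tame}.

\begin{definition}[Tame Networks]\label{def:tame}
A continuous $\phi:\R\to\R$ is \emph{tame} if there is $c>0$ such that $\R$ is a finite union of closed intervals $I$, on each of which $\phi$ extends to a holomorphic function of at most polynomial growth on
\[
\{z\in\mathbb{C}:\ |z-s|<c(1+|s|)\text{ for some }s\in I\}.
\]
A \emph{tame network} of size $S$ is a sequence of $S$ nodes, the last of which is the output. Each node is a \emph{feature} (a polynomial in $x$ of degree at most $t$), an affine combination of earlier nodes, a product of two earlier nodes, or a tame activation applied to an earlier node. Its \emph{weights} are the coefficients of the features and of the affine combinations.
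\end{definition}

\begin{example}[Transformers]\label{ex:transformer}
ReLU, tanh, sigmoid, softplus and GELU are tame. So are $e^{\min(s,0)}$, $\max(s,1)^{-1}$ and $\max(s,1)^{-1/2}$. These compute softmax (after subtracting the largest score) and layer normalization (with stabilizing constant at least $1/\Lambda$). In a transformer with boundedly many tokens, layers, heads and feed-forward units, every hidden vector is a combination of boundedly many fixed affine images of the input. The coefficients of this combination are scalar nodes, and inner products between the affine images are features of degree two. A scalar output of such a transformer is thus a tame network of bounded size. Its weights are polynomial in the dimension and the original weights. The weight matrices may have full rank, so this need not be a multi-index model.
\end{example}

\begin{lemma}\label{lem:tame}
In the setting of Theorem~\ref{thm:tame}, let $x$ be truncated $\sigma$-smoothed and let $T=\lceil\log_2(d\Lambda/\sigma\eps\delta)\rceil$. With probability $1-\delta$ over $\theta$, the pair $(x,\sgn(F(x)-\theta))$ has a $(T^{O(1)},T^{O(1)},T^{O(1)},\eps)$-soft margin.
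\end{lemma}

In this subsection, implied constants depend on $S$, $t$ and the activations. Write the features as multiples, by factors of at most $2^{O(T)}$, of polynomials $q_1,\ldots,q_k$ with $\|q_i\|_1\le1$. Here $k\le S$.

\paragraph{Cells}
On $[-1,1]^d$, all nodes are bounded by $M-1$ for some $M=2^{O(T)}$. For each activation $\phi$, partition $[-M,M]$ into $O(T)$ intervals, called \emph{pieces}, as follows. Each piece lies in one of the intervals $I$ of Definition~\ref{def:tame}, and also in $[s-\varrho,s+\varrho]$, where $s$ is a point of the piece and $\varrho=c(1+|s|)/8$. By Cauchy's estimate on the circle of radius $4\varrho$, on this piece
\begin{equation}\label{eq:series}
\phi(u)=\sum_{a\ge0}c_a\Bigl(\frac{u-s}{2\varrho}\Bigr)^a,\qquad|c_a|\le2^{O(T)-a}.
\end{equation}
A \emph{cell} is the set of $x\in[-1,1]^d$ for which the input of every activation node lies in a prescribed piece. There are $K\le O(T)^S$ cells, counting empty ones.

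Fix a cell $X$. For the $j$-th activation node, with input $u(x)$, put $\xi_j=(u-s)/2\varrho$. Then $|\xi_j|\le1/2$ on $X$. Let $\calB_j$ be the set of functions on $X$ given by a power series in $q_1/2,\ldots,q_k/2,\xi_1,\ldots,\xi_j$ whose coefficients have absolute sum at most $1$. Let $\calB$ be the last of these sets. Each $\calB_j$ is convex, symmetric, and closed under products. By \eqref{eq:series} and induction, every node before the $(j+1)$-th activation lies in $2^{O(T)}\calB_j$. Let $W=C_0T$ for a sufficiently large integer constant $C_0$. Then
\begin{equation}\label{eq:W}
\xi_j\in2^W\calB_{j-1}\ \text{ for all }j,\qquad F\in2^W\calB,\qquad K\le W^S.
\end{equation}

\paragraph{Counting Functions}
Let $\calP_n=\{P(q_1,\ldots,q_k):\deg P\le n,\ \|P\|_1\le1\}$. Let $2^{E(n)}$ be the largest size of a subset of $\calP_n$ that is $2^{-n}$-separated in the supremum norm on $[-1,1]^d$. The constants $\pm1$, and a volume bound in coefficient space, give
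\begin{equation}\label{eq:E}
1\le E(n)\le(n+2)^{k+1}.
\end{equation}

\begin{lemma}\label{lem:entropy}
Let $\kappa=(2W+2)^S$. For every integer $R\ge1$, a subset of $\calB$ that is $2^{-R}$-separated in the supremum norm on $X$ has size at most $2^{E(5\kappa R)}$.
\end{lemma}

\begin{proof}
Let $\kappa_j=(2W+2)^j$. We claim that for all $R\ge1$, every $b\in\calB_j$ is within $2^{-R}$ on $X$ of an element of $2^{\kappa_jR}\calP_{\kappa_jR}$. For $j=0$, truncate the series at degree $R$. For $j\ge1$, the terms of $b$ with degree greater than $R$ in $\xi_j$ contribute at most $2^{-R-1}$. By \eqref{eq:W}, the sum of the other terms lies in $2^{WR}\calB_{j-1}$. Apply the claim for $j-1$ with $(W+2)R$ in place of $R$. The additional error is at most $2^{-2R}\le2^{-R-1}$, and $WR+\kappa_{j-1}(W+2)R\le\kappa_jR$. This proves the claim.

Now approximate each element of the separated set to within $2^{-R-2}$, and divide by $2^{\kappa(R+2)}$. The resulting polynomials lie in $\calP_{5\kappa R}$. Their pairwise distances are at least $2^{-R-1-\kappa(R+2)}\ge2^{-5\kappa R}$.
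\end{proof}

Set
\[
H=8KtW+2,\qquad A=5\kappa(H+3),\qquad r=A^{2k+2}+1,\qquad n_0=5Wr.
\]
There is an integer $n\in[n_0,n_0(n_0+2)]$ with
\begin{equation}\label{eq:doubling}
E(An)<rE(n).
\end{equation}
Indeed, let $J$ be minimal with $A^J\ge n_0+2$. If \eqref{eq:doubling} failed for all $n=n_0A^j$ with $0\le j<J$, then $E(n_0A^J)\ge r^J>A^{2J(k+1)}\ge(n_0A^J+2)^{k+1}$, contradicting \eqref{eq:E}. Fix such an $n$. All of these parameters are $W^{O(1)}$, and none depends on $X$ or $\theta$. Define
\[
\eta=2^{-(H+2)n},\qquad Z_\theta=\{x\in X:|F(x)-\theta|\le\eta\}.
\]

\begin{lemma}[Auxiliary Polynomial]\label{lem:aux}
For all $\theta$ outside a set of measure at most $2r\cdot2^{-2W}$, there is a polynomial $p_X$ with $\deg p_X\le tn$, $\|p_X\|_1=1$, and $|p_X|\le2^{-(H-1)n}$ on $Z_\theta$.
\end{lemma}

\begin{proof}
Fix a $2^{-n}$-separated set $\calS\subseteq\calP_n$ of size $2^{E(n)}$. Call $\theta$ \emph{bad} if every two elements of $\calS$ differ by more than $2^{-Hn}$ somewhere on $Z_\theta$. If $\theta$ is not bad, some difference of two distinct elements is at most $2^{-Hn}$ in magnitude on $Z_\theta$. As a polynomial in $x$, this difference has $\|\cdot\|_1$-norm at least $2^{-n}$. Normalizing it gives $p_X$.

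It now suffices to show that there are no $r$ bad values $\theta_1,\ldots,\theta_r$ with pairwise distances at least $2^{-2W}$. Suppose there are. Each $Z_{\theta_i}$ is nonempty, so $|\theta_i|\le2^{W+1}$. Consider the Lagrange polynomials
\[
L_i(s)=\prod_{j\ne i}\frac{s-\theta_j}{\theta_i-\theta_j}.
\]
By \eqref{eq:W}, $L_i(F)\in2^{4Wr}\calB$. Also $|L_i'(s)|\le r2^{4Wr}$ for $|s|\le2^{W+1}$. To each tuple $(P_1,\ldots,P_r)\in\calS^r$ associate the function
\[
G=\sum_{i=1}^rL_i(F)\,P_i .
\]
Since $\calP_n\subseteq2^n\calB$ and $n\ge5Wr$, we have $G\in2^{2n}\calB$. On $Z_{\theta_i}$,
\[
|G-P_i|\le r^22^{4Wr}\eta\le2^n\eta\le2^{-Hn}/4 .
\]
As every $\theta_i$ is bad, the functions associated with distinct tuples differ by at least $2^{-Hn}/2$ somewhere on $X$. Dividing by $2^{2n}$, we obtain a $2^{-(H+3)n}$-separated subset of $\calB$ of size $2^{rE(n)}$. Lemma~\ref{lem:entropy} gives $rE(n)\le E(An)$, which contradicts \eqref{eq:doubling}.
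\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tame}]
For large $C_0$, the exceptional sets of all the cells have total measure at most $2Kr2^{-2W}\le\sigma\delta$. So with probability $1-\delta$, every cell $X$ has a polynomial $p_X$ as in Lemma~\ref{lem:aux}.

Define $\widetilde F$ by replacing every activation, on each of its pieces, with the series \eqref{eq:series} truncated at degree $R_1$. The activations are continuous, so by \eqref{eq:series} they are $2^{O(T)}$-Lipschitz on $[-M,M]$. Induction over the nodes shows that each node changes by at most $2^{O(T)-R_1}$. For some $R_1=W^{O(1)}$, all nodes therefore stay in $[-M,M]$, and $|\widetilde F-F|<\eta$ on $[-1,1]^d$.

For each of the $K$ choices of pieces, the nodes of $\widetilde F$ are polynomials of degree at most $t'\triangleq tR_1^S$. For every such choice, list the output minus $\theta$, and the input of each activation minus each endpoint of its piece. Normalize these to obtain $p_1,\ldots,p_{k'}$, where $k'\le(2S+1)K$. Wherever none of them vanishes, their signs determine $\sgn(\widetilde F-\theta)$. Finally, put
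\[
m=k't',\qquad p_0=\prod_Xp_X^m,\qquad\Gamma=2mKtnW\ln2 .
\]
We check Definition~\ref{def:soft} for $p_0,\ldots,p_{k'}$.

(a) All degrees and counts are $W^{O(1)}$. So for large $C_0$, Lemma~\ref{lem:anti} and a union bound show that with probability $1-\eps$, we have $|p_X(x)|\ge2^{-tnW}$ for all $X$ and $|p_i(x)|\ge2^{-t'W}$ for all $i\ge1$. In that case $\Pi(x)\ge2^{-mKtnW-mW}\ge e^{-\Gamma}$.

(b) If $|F(x)-\theta|\le\eta$, then Lemma~\ref{lem:aux} for the cell containing $x$ gives
\[
\Pi(x)\le|p_0(x)|\le2^{-m(H-1)n}<2^{-8mKtnW}=e^{-4\Gamma}.
\]
So $\Pi(x)\ge e^{-4\Gamma}$ implies $|F(x)-\theta|>\eta$. The label then equals $\sgn(\widetilde F(x)-\theta)$, which is determined by the signs of $p_1(x),\ldots,p_{k'}(x)$.
\end{proof}

\section{Filtered Regression}\label{sec:alg}

We now show that a soft margin suffices for learning, with no further assumption on the distribution.

\begin{theorem}\label{thm:soft}
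Suppose $\calD$ has a $(k,t,\Gamma,\eps)$-soft margin. Let $J=\lceil3000k\Gamma\rceil$ and let $D\ge4k^2tJ$ be an integer. Then \textsc{FilteredRegression}$(\calD,D,\eps,\delta)$ outputs, with probability $1-\delta$, a hypothesis $h$ with $\Pr_{\calD}[h(x)\ne y]\le5\eps$. It runs in time $\poly(d^D,1/\eps,\log(1/\delta))$. In particular, one can take $D=O(k^3t\Gamma)$.
\end{theorem}

Section~\ref{sec:reweight} shows that a correlated polynomial exists, and Section~\ref{sec:weak} extracts a weak hypothesis. Section~\ref{sec:boost} states the algorithm and completes the proofs. Throughout, $p_i$, $g$ and $\Pi$ are as in Definition~\ref{def:soft}, and $J$ and $D$ are as in Theorem~\ref{thm:soft}.

\subsection{The Reweighting Lemma}\label{sec:reweight}

\begin{lemma}\label{lem:reweight}
Let $\nu$ be a measure of total mass at most $1$ on labeled points that satisfy condition (b) of Definition~\ref{def:soft}. Suppose that $\nu(\Pi\ge e^{-\Gamma})\ge1/4$. Then there is a nonzero polynomial $Q$ of degree at most $D$ with
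\[
\int yQ\,d\nu\ge\frac12\int|Q|\,d\nu\qquad\text{and}\qquad\int|Q|\,d\nu\ge2^{-D^2}\|Q\|_1 .
\]
\end{lemma}

\begin{proof}
\textbf{Choosing the monomial.} For $b\in\Z_{\ge1}^k$, define
\[
M(b)=\int\prod_{i=1}^kp_i^{2kb_i}\,d\nu .
\]
Since $|p_i|\le1$, the hypothesis gives
\begin{equation}\label{eq:M}
\tfrac14\exp\bigl(-2k\Gamma\max_ib_i\bigr)\le M(b)\le1 .
\end{equation}
Let $c=1/250$, and let $b\in\Z_{\ge1}^k$ maximize $\ln M(b)-c\|b-J\one\|_2^2$. The value at $J\one$ is at least $-3kJ\Gamma$. Therefore
\begin{equation}\label{eq:b}
M(b)\ge e^{-3kJ\Gamma}\qquad\text{and}\qquad\|b-J\one\|_2^2\le750\,kJ\Gamma\le J^2/4 .
\end{equation}
In particular $J/2\le b_i\le3J/2$, so the neighbors $b\pm e_i$ lie in $\Z_{\ge1}^k$. Adding the two inequalities that compare $b$ with these neighbors gives
\begin{equation}\label{eq:flat}
M(b+e_i)\,M(b-e_i)\le e^{2c}M(b)^2\qquad\text{for all }i\in[k].
\end{equation}

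\textbf{The magnitudes concentrate.} Let $\pi$ be the probability measure with density $\prod_ip_i^{2kb_i}/M(b)$ with respect to $\nu$. Define $s_i>0$ by $s_i^{4k}=M(b+e_i)/M(b-e_i)$, and put $z_i=p_i(x)/s_i$. Under $\pi$ the $z_i$ are almost surely nonzero, and by \eqref{eq:flat},
\begin{equation}\label{eq:moments}
\E_\pi[z_i^{2k}]=\E_\pi[z_i^{-2k}]=\frac{\sqrt{M(b+e_i)M(b-e_i)}}{M(b)}\le e^c .
\end{equation}
Let $r_i=\max(|z_i|,1/|z_i|)$. Then $(r_i^k-1)^2\le(r_i^k-r_i^{-k})^2=z_i^{2k}+z_i^{-2k}-2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:conc}
\E_\pi[r_i^k-1]\le\sqrt{2(e^c-1)}\le0.09 .
\end{equation}

\textbf{Approximating the label.} Let $\widetilde g$ be the multilinear extension of $g$. All of its mixed partial derivatives are bounded by $1$ at every point of $\{\pm1\}^k$. Expanding around the vector $\sgn z$, and then using the AM--GM inequality,
\[
|\widetilde g(z)-g(\sgn z)|\le\prod_i\bigl(1+|z_i-\sgn z_i|\bigr)-1\le\prod_ir_i-1\le\frac1k\sum_i(r_i^k-1).
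\]
Moreover $g(\sgn z)=y$ unless $\Pi<e^{-4\Gamma}$. Since $\prod_ip_i^{2kb_i}\le\Pi^{kJ}$, \eqref{eq:b} gives
\[
\pi(\Pi<e^{-4\Gamma})\le e^{-4kJ\Gamma}/M(b)\le e^{-kJ\Gamma}.
\]
Together with \eqref{eq:conc}, this yields $\E_\pi|\widetilde g(z)-y|\le0.1$. Define
\[
Q=\widetilde g(p_1/s_1,\ldots,p_k/s_k)\cdot\prod_ip_i^{2kb_i}.
\]
Its degree is at most $t(k+3k^2J)\le D$. We have $\int yQ\,d\nu\ge0.9M(b)$ and $\int|Q|\,d\nu\le1.1M(b)$, which proves the first inequality.

\textbf{Bounding the coefficients.} By \eqref{eq:moments} and \eqref{eq:M},
\[
s_i^{2k}\ge e^{-c}\,\E_\pi[p_i^{2k}]\ge e^{-c}M(b+e_i)\ge e^{-4kJ\Gamma},
\]
so $s_i\ge e^{-2J\Gamma}$. As $\|\widetilde g\|_1\le2^k$, we get $\|Q\|_1\le2^ke^{2kJ\Gamma}$. By \eqref{eq:b}, $\int|Q|\,d\nu\ge0.9e^{-3kJ\Gamma}\ge e^{-6kJ\Gamma}\|Q\|_1$. Finally, $e^{-6kJ\Gamma}\ge2^{-J^2}\ge2^{-D^2}$.
\end{proof}

\begin{remark}[The Degree Is Optimal]
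For constant $k\ge2$ and $t$, the degree $O(\Gamma)$ cannot be improved. An intersection of two majorities has $\Gamma=O(\log d)$ under every distribution on the hypercube, and has threshold degree $\Omega(\log d)$ \cite{She13}. By duality, under some distribution it is orthogonal to all polynomials of lower degree.
\end{remark}

\subsection{A Weak Learner}\label{sec:weak}

Let $\psi(x)\in[-1,1]^N$ be the vector of all monomials of degree at most $D$, so that $N\le(d+1)^D$. Set $\lambda=4^{-D^2}$ and $\beta=12ND^2$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1:} \textsc{WeakLearn}

\emph{Input:} examples $(x_j,y_j)_{j\in[m]}$ and a probability vector $\nu$ on $[m]$.
\begin{enumerate}
\item Let $U=[m]$. For the current $U$, write $\Sigma=\lambda\Id+\sum_{j\in U}\nu_j\psi(x_j)\psi(x_j)^\top$.
\item While some $j\in U$ has $\psi(x_j)^\top\Sigma^{-1}\psi(x_j)>\beta$, remove $j$ from $U$ and update $\Sigma$.
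\item Let $v=\sum_{j\in U}\nu_jy_j\psi(x_j)$, and return
\[
h(x)=\beta^{-1}\,v^\top\Sigma^{-1}\psi(x)\cdot\one\bigl[\psi(x)^\top\Sigma^{-1}\psi(x)\le\beta\bigr].
\]
\end{enumerate}
\end{minipage}}
\end{center}

\begin{lemma}\label{lem:weak}
Suppose all the examples satisfy condition (b), and $\nu(\Pi\ge e^{-\Gamma})\ge1/2$. Then \textsc{WeakLearn} returns $h$ with $|h|\le1$ and $\sum_j\nu_jy_jh(x_j)\ge\alpha\triangleq1/(16\beta^2)$.
\end{lemma}

\begin{proof}
Removing $j$ multiplies $\det\Sigma$ by $1-\nu_j\psi(x_j)^\top\Sigma^{-1}\psi(x_j)\le e^{-\beta\nu_j}$. The determinant starts at most $(1+\lambda)^N$ and is always at least $\lambda^N$. So the total mass removed is at most $N\ln(1+1/\lambda)/\beta\le1/4$. Lemma~\ref{lem:reweight} therefore applies to the restriction of $\nu$ to the final set $U$.

Write the resulting polynomial as $Q=\langle a,\psi\rangle$. Let $I=\sum_{j\in U}\nu_j|Q(x_j)|$ and $A=(a^\top\Sigma a)^{1/2}$. The lemma gives $\lambda\|a\|_2^2\le I^2$. For $j\in U$, Cauchy--Schwarz gives $|Q(x_j)|\le\sqrt\beta A$. Hence
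\[
A^2=\lambda\|a\|_2^2+\sum_{j\in U}\nu_jQ(x_j)^2\le I^2+\sqrt\beta AI,
\]
and so $A\le2\sqrt\beta I$. It follows that
\[
(v^\top\Sigma^{-1}v)^{1/2}\ge\frac{\langle v,a\rangle}{A}\ge\frac{I/2}{2\sqrt\beta I}=\frac1{4\sqrt\beta}.
\]
The matrix $\Sigma$ only decreases during the loop, so $h$ vanishes on every removed example. Thus $\sum_j\nu_jy_jh(x_j)=v^\top\Sigma^{-1}v/\beta\ge\alpha$.

Finally, $\langle v,a'\rangle^2\le a'^\top\Sigma a'$ for every $a'$, so $v^\top\Sigma^{-1}v\le1$ and $|h|\le\beta^{-1/2}\le1$.
\end{proof}

\subsection{Putting Everything Together}\label{sec:boost}

Let $\omega(s)=\min(1,\max(0,1-s))$ and $\tau=4\eps\alpha$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 2:} \textsc{FilteredRegression}$(\calD,D,\eps,\delta)$
\begin{enumerate}
\item Draw $m=\poly(N,D,1/\eps)\log(1/\delta)$ examples $(x_j,y_j)$ from $\calD$. Let $G\equiv0$.
\item While $\frac1m\sum_j\omega(y_jG(x_j))\ge4\eps$: run \textsc{WeakLearn} with $\nu_j\propto\omega(y_jG(x_j))$ to obtain $h$, and set $G\leftarrow G+\tau h$.
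\item Return $\sgn G$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
With probability $1-\delta/2$, all the examples satisfy (b), and at most $2\eps m$ of them have $\Pi<e^{-\Gamma}$. Assume this. In each round every weight is at most $1$ and the weights sum to at least $4\eps m$. So $\nu(\Pi\ge e^{-\Gamma})\ge1/2$, and Lemma~\ref{lem:weak} applies.

Let $V(s)=\int_s^\infty\omega$, and consider the potential $\frac1m\sum_jV(y_jG(x_j))$. It starts at $1/2$ and is nonnegative. Since $V(s+u)\le V(s)-\omega(s)u+u^2/2$, each round decreases it by at least $4\eps\alpha\tau-\tau^2/2=\tau^2/2$. So there are at most $\tau^{-2}$ rounds, and we may halt the algorithm after that many in any case. A misclassified example has weight $1$, so the final training error is less than $4\eps$.

The output is the sign of a sum of at most $\tau^{-2}$ functions. Each has $O(N^2)$ parameters and is evaluated in $O(N^2)$ operations. These bounds do not depend on $m$. By Fact~\ref{fact:vc}, the true error is at most $5\eps$, except with probability $\delta/2$. Each round consists of at most $m+1$ matrix inversions and $\poly(m,N)$ other operations, which gives the running time.
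\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main}, \ref{thm:cube}, \ref{thm:bias} and \ref{thm:tame}]
Apply Theorem~\ref{thm:soft}, with $\eps/6$ and $\delta/2$ in place of $\eps$ and $\delta$, to the soft margins given by Lemmas~\ref{lem:gauss}, \ref{lem:cube}, \ref{lem:bias} and \ref{lem:tame} respectively. The algorithm needs only an upper bound on $k^3t\Gamma$, which those lemmas supply.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nets}]
The first part follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:netsigns}. For the second, let $r=\lceil8/\eps\rceil$ and $\theta_j=-B+2Bj/r$ for $j\in[r]$. Learn each $\sgn(F-\theta_j)$ to error $\eps/8$, with failure probability $\delta/r$, by a hypothesis $h_j$. Put $h=-B+\frac{2B}r\sum_j\one[h_j=1]$. Then $\E|h-F_B|\le2B(1/r+\eps/8)\le\eps B/2$. Since $|h-F_B|\le2B$, we get $\E[(h-F_B)^2]\le\eps B^2$.
\end{proof}

\begin{thebibliography}{DKMRT26}\small

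\bibitem[APS26]{APS26} J.~Alman, S.~Patel, R.~Servedio. Learning functions of halfspaces. STOC 2026. arXiv:2603.08700.

\bibitem[BD02]{BD02} A.~Blum, J.~Dunagan. Smoothed analysis of the perceptron algorithm for linear programming. SODA 2002.

\bibitem[BFKV98]{BFKV98} A.~Blum, A.~Frieze, R.~Kannan, S.~Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. \emph{Algorithmica}, 1998.

\bibitem[BKS17]{BKS17} B.~Barak, P.~Kothari, D.~Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. STOC 2017.

\bibitem[BP89]{BP89} E.~Bombieri, J.~Pila. The number of integral points on arcs and ovals. \emph{Duke Math.\ J.}, 1989.

\bibitem[BR92]{BR92} A.~Blum, R.~Rivest. Training a 3-node neural network is NP-complete. \emph{Neural Networks}, 1992.

\bibitem[CKKMS24]{CKKMS24} G.~Chandrasekaran, A.~Klivans, V.~Kontonis, R.~Meka, K.~Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. COLT 2024.

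\bibitem[CKM21]{CKM21} S.~Chen, A.~Klivans, R.~Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS 2021. arXiv:2009.13512.

\bibitem[CW01]{CW01} A.~Carbery, J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math.\ Res.\ Lett.}, 2001.

\bibitem[DIKR25]{DIKR25} I.~Diakonikolas, G.~Iakovidis, D.~Kane, L.~Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.

\bibitem[DKM26]{DKM26} I.~Diakonikolas, D.~Kane, M.~Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

\bibitem[DKMRT26]{DKMRT26} I.~Diakonikolas, D.~Kane, M.~Ma, L.~Ren, T.~Tran. Beyond multi-index models: learning intersections of degree-2 PTFs. arXiv:2611.05114.

\bibitem[DLB25]{DLB25} A.~Damian, J.~Lee, J.~Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

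\bibitem[DSV23]{DSV23} A.~Daniely, N.~Srebro, G.~Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. NeurIPS 2023.

\bibitem[DV04]{DV04} J.~Dunagan, S.~Vempala. Optimal outlier removal in high-dimensional spaces. \emph{JCSS}, 2004.

\bibitem[DV21]{DV21} A.~Daniely, G.~Vardi. From local pseudorandom generators to hardness of learning. COLT 2021.

\bibitem[DW00]{DW00} C.~Domingo, O.~Watanabe. MadaBoost: a modification of AdaBoost. COLT 2000.

\bibitem[Ero11]{Ero11} O.~Eroshkin. Pluripolarity of manifolds. \emph{Contemporary Mathematics}, 2011.

\bibitem[FT87]{FT87} A.~Frank, \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica}, 1987.

\bibitem[GJ95]{GJ95} P.~Goldberg, M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 1995.

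\bibitem[GKM12]{GKM12} P.~Gopalan, A.~Klivans, R.~Meka. Learning functions of halfspaces using prefix covers. COLT 2012.

\bibitem[KM13]{KM13} A.~Klivans, R.~Meka. Moment-matching polynomials. arXiv:1301.0820.

\bibitem[KM25]{KM25} Y.~Kou, R.~Meka. Smoothed agnostic learning of halfspaces over the hypercube. arXiv:2511.17782.

\bibitem[KOS04]{KOS04} A.~Klivans, R.~O'Donnell, R.~Servedio. Learning intersections and thresholds of halfspaces. \emph{JCSS}, 2004.

\bibitem[KS08]{KS08} A.~Klivans, R.~Servedio. Learning intersections of halfspaces with a margin. \emph{JCSS}, 2008.

\bibitem[KST09]{KST09} A.~Kalai, A.~Samorodnitsky, S.-H.~Teng. Learning and smoothed analysis. FOCS 2009.

\bibitem[Lea26]{Two26} Learning intersections of two halfspaces. arXiv:2612.19653.

\bibitem[Ovc02]{Ovc02} S.~Ovchinnikov. Max-min representation of piecewise linear functions. \emph{Beitr\"age Algebra Geom.}, 2002.

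\bibitem[PV26]{PV26} S.~Patel, S.~Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614.

\bibitem[Ser03]{Ser03} R.~Servedio. Smooth boosting and learning with malicious noise. \emph{JMLR}, 2003.

\bibitem[She13]{She13} A.~Sherstov. The intersection of two halfspaces has high threshold degree. \emph{SIAM J.\ Comput.}, 2013.

\bibitem[ST04]{ST04} D.~Spielman, S.-H.~Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{JACM}, 2004.

\bibitem[Tie24]{Tie24} S.~Tiegel. Improved hardness results for learning intersections of halfspaces. COLT 2024.

\bibitem[TV09]{TV09} T.~Tao, V.~Vu. Inverse Littlewood--Offord theorems and the condition number of random discrete matrices. \emph{Ann.\ of Math.}, 2009.

\end{thebibliography}

\appendix

\section{Deferred Proofs}

\subsection{Anti-Concentration Under Smoothing}\label{app:anti}

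\begin{proof}[Proof of Lemma~\ref{lem:anti}]
Truncation increases probabilities by a factor of at most $2$. So it suffices to treat $x=x_0+\sigma z$ with $x_0\in[-1,1]^d$ fixed. Expand $q(z)=p(x_0+\sigma z)$ in the orthonormal Hermite basis as $\sum_{|\alpha|\le t}\widehat q_\alpha h_\alpha(z)$.

The recurrence $\sqrt j\,h_j(s)=s\,h_{j-1}(s)-\sqrt{j-1}\,h_{j-2}(s)$ gives $\|h_j\|_1\le2^j$. Each coordinate of $(x-x_0)/\sigma$ has $\|\cdot\|_1$-norm at most $2/\sigma$ as a polynomial in $x$. There are at most $(d+1)^t$ indices $\alpha$, so
\[
1=\|p\|_1\le(4/\sigma)^t\sum_\alpha|\widehat q_\alpha|\le\bigl(4\sqrt{d+1}/\sigma\bigr)^t\,\E[q(z)^2]^{1/2}.
\]
Now apply Fact~\ref{fact:cw} with $\eta=(\eps/C't)^t$ for a large constant $C'$.
\end{proof}

\subsection{Networks as Functions of Halfspaces}

\begin{lemma}\label{lem:netsigns}
If $F$ is a network of size $S$ and $\theta\in\R$, then $\sgn(F-\theta)\in\calC_{2^{S+1},1}$.
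\end{lemma}

\begin{proof}
Once the signs of the inputs to the first $j-1$ units are fixed, the input to unit $j$ is an affine function of $x$. Once all $S$ signs are fixed, so is $F-\theta$. Over all choices of signs, this gives at most $\sum_{j=0}^S2^j<2^{S+1}$ affine functions. Their signs at $x$ determine, in order, the sign of the input to each unit, and then $\sgn(F(x)-\theta)$.
\end{proof}

\end{document}
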